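\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{prp}{Property}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TrD}{\operatorname{Tr}_{\mathcal D}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\I}{\mathbb I}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}

\title{Coupled Spherical Integrals and the Operator-Valued R-Transform:\\
A Short Proof by Jensen's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bohnacker and M\"uller expressed the asymptotic exponent of $L$ coupled rank-one
Harish-Chandra-Itzykson-Zuber (HCIZ) integrals through the operator-valued R-transform.
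We give a short proof of their theorem. As in their work, $L$ is fixed, the coupling matrix is
bounded and has convergent moments, and the temperature is high. Their R-cyclicity assumption is
not needed. We realize the Haar columns as polar factors of Gaussian matrices and apply Jensen's
inequality once in each direction. This compares the integral with a determinant, and the error
is controlled by a single second moment. For bounded singular values in the same temperature
range, the comparison also gives the factorization into rank-one integrals for every rank $o(N)$,
where $O(N^{1/2-\epsilon})$ was required before. The coupling matrix may depend on the singular
value index if the hypotheses hold uniformly in that index.
\end{abstract}

\noindent\textbf{MSC2020:} Primary 60B20, 46L54; secondary 60F10.\\
\textbf{Keywords:} spherical integral, operator-valued R-transform, polar decomposition,
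Jensen's inequality.

\section{Introduction}\label{sec:intro}

Let $m_N^{(\beta)}$ be the Haar probability measure on the orthogonal group ($\beta=1$,
$\mathbb A=\mathbb R$) or the unitary group ($\beta=2$, $\mathbb A=\mathbb C$). For self-adjoint
$D_N,E_N\in\mathbb A^{N\times N}$, the spherical or HCIZ integral \cite{HC,IZ} is
\begin{equation}
 I_N^{(\beta)}(D_N,E_N)=\int\exp\big\{N\tr(D_NU^\dagger E_NU)\big\}\dd m_N^{(\beta)}(U).
\end{equation}
Suppose that the $E_N$ are bounded with limiting spectral measure $\mu_E$, and that $D_N$ has a
single non-zero eigenvalue $\theta$. For small $\theta$, Guionnet and Ma\"ida \cite{GM} proved
\begin{equation}\label{eq:GM}
 \lim_{N\uparrow\infty}\frac1N\log I_N^{(\beta)}(D_N,E_N)
 =\theta\int_0^1R_{\mu_E}\Big(\frac{2\theta w}{\beta}\Big)\dd w ,
\end{equation}
where $R_{\mu_E}$ is the R-transform. They also showed that integrals of rank
$O(N^{1/2-\epsilon})$ factorize into rank-one integrals. Collins and \'Sniady \cite{CS} reached
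rank $o(N)$ by a short interlacing argument that takes the rank-one result as input, and Husson
and Ko \cite{HK} allowed outlying eigenvalues.

Bohnacker and M\"uller \cite{BM} extended \eqref{eq:GM} to the coupled integral
\begin{equation}\label{eq:coupled}
 I_N^{(\beta)}(\{D_l\},\{E_{lk}\})
 =\int\exp\Big\{\sum_{l,k=1}^LN\tr\big(D_kD_l^\dagger U_l^\dagger E_{lk}U_k\big)\Big\}
 \prod_{l=1}^L\dd m_N^{(\beta)}(U_l),
\end{equation}
where $E_{lk}=E_{kl}^\dagger$ and the $D_l$ have rank $M$ and common right singular vectors. Their
main theorem concerns $M=1$. It replaces $R_{\mu_E}$ by the R-transform of the block matrix
$(E_{lk})$ over the diagonal $L\times L$ matrices. In related work, Kume, Preston and Wood
\cite{KPW} derive saddlepoint approximations for integrals over products of spheres, and
Bousseyroux \cite{Bou} studies block integrals with one common Haar matrix by the replica method.

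The proof in \cite{BM} follows \cite{GM}. It restricts Gaussian vectors to an event on which their
lengths are almost constant, and it estimates the probability of this event under a tilted
measure. The tilt is found by inverting the Stieltjes transform at finite $N$. For $M>1$,
Gram--Schmidt estimates and sub-exponential tail bounds are added. The argument below needs none
of these steps. It provides:
\begin{itemize}
 \item a non-asymptotic comparison of the coupled integral with a product of determinants
 (Lemma~\ref{lem:main}), proved at once for both values of $\beta$ and all ranks;
 \item the rank-one theorem of \cite{BM}, under its boundedness, convergence and high-temperature
 hypotheses and without R-cyclicity;
 \item the factorization at high temperature for $M=o(N)$ and bounded singular values, and its
 version with index-dependent $E_{lk}$ under uniform hypotheses.
\end{itemize}

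Several ingredients are borrowed. Replacing a spherical constraint by a Gaussian weight goes back
to the spherical and mean spherical models \cite{BK,LW}. The Gaussian representation and the tilt
are those of \cite{GM}, in the block form of \cite{BM}. The two-sided use of Jensen's inequality is
the Gibbs--Bogoliubov inequality of statistical mechanics. Tropp \cite{Tr} combined a factorization
of a Gaussian matrix with Jensen's inequality to compare convex functions of Haar and Gaussian
matrices. Legendre duality is a known description of the scalar R-transform, see e.g.\ \cite{AF}.
Our contribution is to combine the polar decomposition with the two-sided inequality, so that one
second moment gives both the upper and the lower bound.

Section~\ref{sec:results} states the theorems, Section~\ref{sec:prelim} introduces the transforms,
and Section~\ref{sec:proofs} contains all proofs. No result of the papers above is used in them.

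\section{Statement of the Main Results}\label{sec:results}

Throughout, $L$ is fixed and $[L]=\{1,\dots,L\}$. We write $\|\cdot\|_\infty$,
$\|\cdot\|_{\mathrm F}$ and $|\cdot|$ for the operator norm, the Frobenius norm and the determinant
of a matrix. Let $\mathcal D_L$ be the algebra of real diagonal $L\times L$ matrices and
$\mathcal D_L^+$ its positive definite cone. An element $B\in\mathcal D_L$ acts on
$\mathbb A^{LN}$ as $B\otimes\I_N$. For a matrix $A$ with $N\times N$ blocks $[A]_{lk}$, put
\[
 \TrD[A]=\tfrac1N\diag\{\tr[A]_{11},\dots,\tr[A]_{LL}\}.
\]

\begin{definition}\label{def:conv}
Let $Z_N=(E_{lk})_{l,k=1}^L\in\mathbb A^{LN\times LN}$ be self-adjoint, with
$\|Z_N\|_\infty\le c$ for a constant $c$. We write $Z_N\to Z$ if the moments
$\TrD[Z_NB_1Z_N\cdots B_{r-1}Z_N]$ converge for all $r\ge1$ and $B_1,\dots,B_{r-1}\in\mathcal D_L$.
The symbol $Z$ stands for the family of their limits. We set
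\[
 \mathcal S^Z=\Big\{S\in\mathcal D_L\ \Big|\
 \liminf_{N\uparrow\infty}\lambda_{\min}(S-Z_N)>0\Big\}.
\]
\end{definition}

For $S\in\mathcal S^Z$, the Stieltjes transform and the logarithmic potential are
\begin{equation}\label{eq:GPhi}
 G_Z(S)=\lim_{N\uparrow\infty}\TrD\big[(Z_N-S)^{-1}\big],\qquad
 \Phi_Z(S)=\lim_{N\uparrow\infty}\frac1N\log|S-Z_N| .
\end{equation}
The R-transform is determined by $R_Z(W)=S-W^{-1}$ for $-W=G_Z(S)$. Section~\ref{sec:prelim}
shows that these objects are well defined and explains how $R_Z$ is read at other
$W\in\mathcal D_L^+$. For $\theta_1,\dots,\theta_L>0$, let
\begin{equation}\label{eq:IZ}
 P=\diag\Big\{\frac{2\theta_1}\beta,\dots,\frac{2\theta_L}\beta\Big\},\qquad
 I_Z^{(\beta)}(\{\theta_l\})=\frac\beta2\int_0^1\tr\big(R_Z(wP)P\big)\dd w ,
\end{equation}
where the integral is taken as an improper integral at $w=0$.

In \eqref{eq:coupled} we assume singular value decompositions $D_l=O_l\Sigma_lV^\dagger$ with a
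common $V$ and $\Sigma_l=\diag\{\sqrt{\theta_{l,1}},\dots,\sqrt{\theta_{l,M}},0,\dots,0\}$, where
$\theta_{l,i}>0$. The matrix $P_i$ is formed from $\theta_{1,i},\dots,\theta_{L,i}$ as in
\eqref{eq:IZ}. For $M=1$ the index $i$ is dropped.

\begin{theorem}[Rank one]\label{thm:one}
Let $M=1$, $Z_N\to Z$, and $-P=G_Z(S)$ for some $S\in\mathcal S^Z$. Then
\begin{equation}\label{eq:one}
 \lim_{N\uparrow\infty}\frac1N\log I_N^{(\beta)}(\{D_l\},\{E_{lk}\})
 =\frac\beta2\big(\tr(SP)-L-\log|P|-\Phi_Z(S)\big)
 =I_Z^{(\beta)}(\{\theta_l\}).
\end{equation}
\end{theorem}

This contains the main theorem \cite[Theorem 2.1]{BM}. Definition~\ref{def:conv} asks for fewer
moments than \cite[Definition 2.1]{BM}, R-cyclicity is not assumed, and $\mathcal S^Z$ contains the
domain used there (Remark~\ref{rem:domain}). The same proof extends to growing rank.

\begin{theorem}[Rank $o(N)$]\label{thm:M}
Let $M=M(N)=o(N)$ and $Z_N\to Z$. Suppose that the $\theta_{l,i}$, which may depend on $N$, are
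uniformly bounded, and that $-P_i\in G_Z(\mathcal S^Z)$ for all $i$. Then
\begin{equation}\label{eq:M}
 \frac1{NM}\log I_N^{(\beta)}(\{D_l\},\{E_{lk}\})
 -\frac1M\sum_{i=1}^MI_Z^{(\beta)}(\{\theta_{l,i}\})\longrightarrow0 .
\end{equation}
If the empirical measure of the points $(\theta_{1,i},\dots,\theta_{L,i})$ converges weakly to a
probability measure $\mu_D$ on $(0,\infty)^L$, both terms converge to
$\int I_Z^{(\beta)}\dd\mu_D$.
\end{theorem}

Finally, let each index $i$ have its own self-adjoint matrix $Z_{N,i}=(E_{lk,i})_{l,k=1}^L$. With
$u_{l,i}$ the $i$th column of $U_l$, define
\begin{equation}\label{eq:J}
 J_N^{(\beta)}=\int\exp\Big\{N\sum_{i=1}^M\sum_{l,k=1}^L
 \sqrt{\theta_{l,i}\theta_{k,i}}\;u_{l,i}^\dagger E_{lk,i}u_{k,i}\Big\}
 \prod_{l=1}^L\dd m_N^{(\beta)}(U_l).
\end{equation}
This is the form in which the proof of \cite[Theorem 2.3]{BM} treats its modified integral. If
$Z_{N,i}=Z_N$ for all $i$, then \eqref{eq:J} equals \eqref{eq:coupled}, since
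$D_kD_l^\dagger=O_k\Sigma_k\Sigma_lO_l^\dagger$ and $U_lO_l$ is again Haar distributed.

\begin{theorem}[Index-dependent coupling]\label{thm:mod}
Let $M=M(N)=o(N)$. Suppose that $Z_{N,i}\to Z_i$ for every $i$, with a common norm bound $c$, and
that each moment converges uniformly in $i\in[M(N)]$. Let $-P_i=G_{Z_i}(S_i)$, where $P_i$ and
$S_i$ may depend on $N$. Suppose that there are constants $\eta>0$ and $N_0$ with
$S_i-Z_{N',i}\succeq\eta\I$ for all $i$ and all $N'>N_0$. Then
\[
 \frac1{NM}\log J_N^{(\beta)}-\frac1M\sum_{i=1}^MI_{Z_i}^{(\beta)}(\{\theta_{l,i}\})
 \longrightarrow0 .
\]
\end{theorem}

Theorems~\ref{thm:M} and~\ref{thm:mod} correspond to \cite[Theorems 2.2 and 2.3]{BM}, where
$M=O(N^{1/2-\epsilon})$. The statements there do not spell out any uniformity in $i$, although the
proofs use $\sup_{l,i}\theta_{l,i}$ and a single gap $\eta$. Some uniformity is necessary, already
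for $L=1$. If $Z_N=\I_N$, the first term of \eqref{eq:M} is $M^{-1}\sum_i\theta_{1,i}$, which weak
convergence alone does not control. If $M\uparrow\infty$, $\theta_{1,i}=\theta$, and $Z_{N,i}$
equals $\I_N$ for $i>M/2$ and $0$ otherwise, then every $Z_i$ is zero, but
$(NM)^{-1}\log J_N^{(\beta)}\to\theta/2$.

\section{Preliminaries}\label{sec:prelim}

In this section $Z_N\to Z$ is fixed.

\subsection{Operator-valued Stieltjes transform}

\begin{prp}[Existence and inversion]\label{prp:G}
Let $S,S'\in\mathcal S^Z$.
\begin{enumerate}
 \item[(1)] The limits \eqref{eq:GPhi} exist, and $W=-G_Z(S)$ lies in $\mathcal D_L^+$.
 \item[(2)] $\Phi_Z(S')\le\Phi_Z(S)+\tr\big(W(S'-S)\big)$.
 \item[(3)] If $G_Z(S)=G_Z(S')$, then $S=S'$.
\end{enumerate}
\end{prp}

\begin{remark}\label{rem:domain}
The domain $\mathcal S^Z_{\{-\}^L}$ of \cite[Properties 3.5 and 3.6]{BM} is contained in
$\mathcal S^Z$. It is defined through bounds $\lambda_l\ge\lambda_{\max}(E_{ll})$ and
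$e\ge\|E_{12}\|_\infty$ that hold for large $N$. For $L=2$ its conditions are $s_l>\lambda_l$ and
$(s_1-\lambda_1)(s_2-\lambda_2)>e^2$. They make $S-Z_N$ uniformly positive definite, because
\[
 x^\dagger(S-Z_N)x\ge(s_1-\lambda_1)\|x_1\|^2+(s_2-\lambda_2)\|x_2\|^2-2e\|x_1\|\|x_2\| .
\]
For $L>2$ the conditions include $s_l>\lambda_l$, together with the conditions of order $L-1$ for
the Schur complement of the block $s_l\I_N-E_{ll}$ in $S-Z_N$. By induction, this block and its
Schur complement are uniformly positive definite. Hence $S-Z_N\succ0$, and the block inversion
formula bounds its inverse uniformly.
\end{remark}

\subsection{Operator-valued R-transform}

Let $K_Z$ be the inverse of $G_Z$. As in \cite[(3.12)]{BM},
\begin{equation}\label{eq:R}
 R_Z(W)=K_Z(-W)-W^{-1},\qquad -W\in G_Z(\mathcal S^Z).
\end{equation}
The hypothesis of Theorem~\ref{thm:one} concerns the point $P$, whereas \eqref{eq:IZ} evaluates
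$R_Z$ on the segment from $0$ to $P$. To avoid a further hypothesis on this segment, we extend
$R_Z$ to all of $\mathcal D_L^+$. Define
\begin{equation}\label{eq:F}
 \Psi_Z(W)=\inf_{S\in\mathcal S^Z}\big\{\tr(SW)-\Phi_Z(S)\big\},\qquad
 F_Z(W)=\Psi_Z(W)-L-\log|W| .
\end{equation}
As an infimum of affine functions, $\Psi_Z$ is concave. If $-W\notin G_Z(\mathcal S^Z)$, let
$K_Z(-W)$ be any supergradient of $\Psi_Z$ at $W$, and keep the formula \eqref{eq:R}. For $L=1$
this is the continuation that appears in \cite[Theorem 6]{GM}. If the segment lies in the domain
of \eqref{eq:R}, the extension is never used.

\begin{prp}[Primitive of the R-transform]\label{prp:R}
Let $W\in\mathcal D_L^+$.
\begin{enumerate}
 \item[(1)] $-c\tr W\le F_Z(W)\le c\tr W$. In particular, $\Psi_Z$ is finite and concave on
 $\mathcal D_L^+$, so it is continuous and has supergradients there.
 \item[(2)] If $-W=G_Z(S)$, then $F_Z(W)=\tr(SW)-L-\log|W|-\Phi_Z(S)$, and $S$ is a supergradient
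 of $\Psi_Z$ at $W$.
 \item[(3)] For every choice of the supergradients,
 $F_Z(W)=\int_0^1\tr\big(R_Z(wW)W\big)\dd w$.
\end{enumerate}
\end{prp}

\begin{remark}
Any other continuation of $R_Z$ as a gradient field gives the same integral. Indeed, let
$-P=G_Z(S)$. The curve $W_t=-G_Z(S+t\I)$, $t\ge0$, joins $P$ to $0$ inside the domain of
\eqref{eq:R}. Its entries are Stieltjes transforms of probability measures, so it is smooth, and
$\frac{\mathrm d}{\mathrm dt}\Phi_Z(S+t\I)=\tr W_t$. Item (2) then gives
$\frac{\mathrm d}{\mathrm dt}F_Z(W_t)=\tr(R_Z(W_t)\dot W_t)$. So if a continuous gradient field is
defined near this curve and near the closed segment, and agrees with $R_Z$ on the curve, its
integral from $0$ to $P$ is $F_Z(P)$. This covers the cumulant series used in \cite{BM}, whose
terms are gradients by traciality, whenever it converges locally uniformly near both paths and
represents $R_Z$ on the curve.
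\end{remark}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Property~\ref{prp:G}]
For large $N$, the spectrum of $S-Z_N$ lies in a fixed compact interval in $(0,\infty)$. By
Definition~\ref{def:conv}, $\TrD[f(S-Z_N)]$ converges for every polynomial $f$. By the Weierstrass
theorem, it converges for every $f$ that is continuous on the interval. Taking $f(t)=1/t$ and
$f(t)=\log t$ gives the two limits. Moreover, $A=(S-Z_N)^{-1}\succeq a\I$ with
$a=(\|S\|_\infty+c)^{-1}$, so $W\succ0$.

Item (2) is the limit of the tangent inequality
$\log|S'-Z_N|\le\log|S-Z_N|+\tr(A(S'-S))$ for the concave function $\log|\cdot|$.

For (3), define $A'$ and $a'$ from $S'$ in the same way and put $B=S'-S$. Then $A-A'=ABA'$, so
\[
 \tr\big(B\,\TrD[A-A']\big)=\tfrac1N\tr(BABA')\ge aa'\sum_{l=1}^LB_{ll}^2 .
\]
If $G_Z(S)=G_Z(S')$, the left side tends to zero, and therefore $B=0$.
\end{proof}

\begin{proof}[Proof of Property~\ref{prp:R}]
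(1) The choice $S=W^{-1}+c\I$ satisfies $S-Z_N\succeq W^{-1}$. Hence $S\in\mathcal S^Z$ and
$\Phi_Z(S)\ge-\log|W|$, which gives the upper bound. For arbitrary $S\in\mathcal S^Z$ and large $N$
we have $0\prec S-Z_N\preceq S+c\I$. With $B=W(S+c\I)\in\mathcal D_L^+$ and $t-1-\log t\ge0$, we get
\[
 \tr(SW)-\Phi_Z(S)-L-\log|W|\ \ge\ \tr B-L-\log|B|-c\tr W\ \ge\ -c\tr W .
\]

(2) By Property~\ref{prp:G}(2), the infimum in \eqref{eq:F} is attained at $S$. Consequently
$\Psi_Z(W')\le\tr(SW')-\Phi_Z(S)=\Psi_Z(W)+\tr(S(W'-W))$ for all $W'$.

(3) The concave function $w\mapsto\Psi_Z(wW)$ has the supergradient $\tr(K_Z(-wW)W)$ at every
$w>0$. On a compact subinterval of $(0,\infty)$, a concave function is the integral of any
selection of its supergradients. Thus
\[
 F_Z(W)-F_Z(\epsilon W)=\int_\epsilon^1\Big(\tr\big(K_Z(-wW)W\big)-\frac Lw\Big)\dd w
 =\int_\epsilon^1\tr\big(R_Z(wW)W\big)\dd w .
\]
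Let $\epsilon\downarrow0$ and use (1).
\end{proof}

The next lemma is the only probabilistic step. It is stated for fixed $N$.

\begin{lemma}[Gaussian comparison]\label{lem:main}
Let $1\le M\le N$, $b\ge1$, $\delta\ge0$ and $S_1,\dots,S_M\in\mathcal D_L$. Suppose that the
matrices $\Lambda_i=P_i^{1/2}(S_i-Z_{N,i})P_i^{1/2}$ satisfy
\[
 b^{-1}\I\preceq\Lambda_i\preceq b\I,\qquad
 \big\|\TrD[\Lambda_i^{-1}]-\I_L\big\|_\infty\le\delta .
\]
Then, with $\rho=(\delta^2+2b^2M/N)^{1/2}$,
\[
 \bigg|\frac2{\beta NM}\log J_N^{(\beta)}
 -\frac1M\sum_{i=1}^M\Big(\tr(S_iP_i)-L-\frac1N\log|\Lambda_i|\Big)\bigg|
 \le bL(2\rho+\rho^2).
\]
\end{lemma}

\begin{proof}
\emph{Polar decomposition.} Put $n=\beta N/2$. Let $X_1,\dots,X_L\in\mathbb A^{N\times M}$ be
independent Gaussian matrices with density proportional to $\exp\{-n\|X_l\|_{\mathrm F}^2\}$, and
write $X_l=Y_l(X_l^\dagger X_l)^{1/2}$. Multiplying $X_l$ from the left by an independent Haar
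matrix $O$ preserves its law, fixes $X_l^\dagger X_l$, and replaces $Y_l$ by $OY_l$. Hence $Y_l$ is
distributed as the first $M$ columns of $U_l$ and is independent of $X_l^\dagger X_l$.

Stack these matrices into $X,Y\in\mathbb A^{LN\times M}$, with columns $x_i$ and $y_i$, and define
\[
 H(X)=\sum_{i=1}^Mx_i^\dagger(\I-\Lambda_i)x_i .
\]
Each of the $L$ blocks of $y_i$ is a unit vector. The exponent in \eqref{eq:J} is therefore
$n\sum_iy_i^\dagger P_i^{1/2}Z_{N,i}P_i^{1/2}y_i=n\sum_i(\tr(S_iP_i)-L)+nH(Y)$. Together with a
Gaussian integration, this gives
\begin{equation}\label{eq:two}
 J_N^{(\beta)}=e^{n\sum_i(\tr(S_iP_i)-L)}\;\E e^{nH(Y)},\qquad
 \E e^{nH(X)}=\prod_{i=1}^M|\Lambda_i|^{-\beta/2}.
\end{equation}

\emph{Jensen's inequality.} Let $\E_X$ and $\E_Y$ denote expectation after reweighting the law of
$X$ by $e^{nH(X)}$ and by $e^{nH(Y)}$, respectively, and normalizing. Put $\Delta=H(Y)-H(X)$. The
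ratio $\E e^{nH(Y)}/\E e^{nH(X)}$ equals both $\E_Xe^{n\Delta}$ and $1/\E_Ye^{-n\Delta}$. Hence
\begin{equation}\label{eq:jensen}
 \E_X\Delta\ \le\ \frac1n\log\frac{\E e^{nH(Y)}}{\E e^{nH(X)}}\ \le\ \E_Y\Delta .
\end{equation}
Let $T=\sum_l\|X_l^\dagger X_l-\I_M\|_{\mathrm F}^2$. Since $|\sqrt t-1|\le|t-1|$ for $t\ge0$,
\[
 \|X-Y\|_{\mathrm F}^2=\sum_{l=1}^L\big\|(X_l^\dagger X_l)^{1/2}-\I_M\big\|_{\mathrm F}^2\le T .
\]
Expand $H$ around $Y$, and use $\|\I-\Lambda_i\|_\infty\le b$ and $\|Y\|_{\mathrm F}^2=LM$, to get
\begin{equation}\label{eq:Delta}
 |\Delta|\le b\big(2\sqrt{LMT}+T\big).
\end{equation}

\emph{The second moment.} Under $\E_X$, the columns $x_i$ are independent centered Gaussian vectors
with covariance $\Lambda_i^{-1}/N$ (circularly symmetric if $\beta=2$). Fix $l$, let $x_{l,i}$ be
the $i$th column of $X_l$, and put $C_i=[\Lambda_i^{-1}]_{ll}$, so that $0\preceq C_i\preceq b\I$.
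For $i\ne j$,
\[
 \E_X|x_{l,i}^\dagger x_{l,j}|^2=\frac{\tr(C_iC_j)}{N^2}\le\frac{b^2}N,\qquad
 \E_X\big(x_{l,i}^\dagger x_{l,i}-1\big)^2
 =\Big(\frac{\tr C_i}N-1\Big)^2+\frac{2\tr C_i^2}{\beta N^2}\le\delta^2+\frac{2b^2}N .
\]
Summing over $l,i,j$ gives $\E_XT\le LM\rho^2$. Since $T$ is independent of $Y$, we have
$\E_YT=\E T$. This is the same computation with $C_i=\I_N$, so also $\E_YT\le LM\rho^2$.

By \eqref{eq:Delta} and the Cauchy--Schwarz inequality, both outer terms of \eqref{eq:jensen} are
at most $bLM(2\rho+\rho^2)$ in absolute value. Divide by $M$ and insert \eqref{eq:two}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Put $\Lambda_N=P^{1/2}(S-Z_N)P^{1/2}$. Since $S\in\mathcal S^Z$, its spectrum lies in a fixed
interval $[b^{-1},b]$ for large $N$. By \eqref{eq:GPhi},
\begin{equation}\label{eq:limits}
 \TrD[\Lambda_N^{-1}]\to-P^{-1}G_Z(S)=\I_L,\qquad
 \tfrac1N\log|\Lambda_N|\to\log|P|+\Phi_Z(S).
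\end{equation}
Thus Lemma~\ref{lem:main} applies with $M=1$ and $\rho\to0$, which proves the first equality in
\eqref{eq:one}. By Property~\ref{prp:R}(2) and (3), the limit equals
$\frac\beta2F_Z(P)=I_Z^{(\beta)}(\{\theta_l\})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:M}]
Suppose first that all $P_i$ belong to a fixed finite subset of $-G_Z(\mathcal S^Z)$. Then one
constant $b$ serves for all $i$, and \eqref{eq:limits} holds uniformly in $i$. As $M/N\to0$,
Lemma~\ref{lem:main} applies with $\rho\to0$ and gives \eqref{eq:M}.

In general, all $P_i$ lie in $\mathcal K=\{P\in-G_Z(\mathcal S^Z)\mid\tr P\le\tau\}$ for some
$\tau$. Given $\epsilon>0$, this bounded set has a finite subset in which each $P_i$ has a neighbor
$P_i'$ with $\|P_i^{1/2}-P_i'^{1/2}\|_{\mathrm F}\le\epsilon$. If the blocks of $y$ are unit
vectors, then
\[
 \big|y^\dagger P_i^{1/2}Z_NP_i^{1/2}y-y^\dagger P_i'^{1/2}Z_NP_i'^{1/2}y\big|
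 \le2c\sqrt\tau\,\epsilon .
\]
So replacing every $P_i$ by $P_i'$ changes the first term of \eqref{eq:M} by at most
$\beta c\sqrt\tau\,\epsilon$. The same estimate for $M=1$ and Theorem~\ref{thm:one} show that each
$I_Z^{(\beta)}(\{\theta_{l,i}\})$ changes by at most this amount. Let $N\uparrow\infty$ and then
$\epsilon\downarrow0$ to obtain \eqref{eq:M}. The last assertion holds because, by
Property~\ref{prp:R}, $I_Z^{(\beta)}$ is continuous on $(0,\infty)^L$ and bounded on bounded sets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mod}]
It suffices to check that $b$ and \eqref{eq:limits} are uniform in $i$. Put $b=1+2c/\eta$ and
$B_i=S_i+c\I$. For $N'>N_0$,
\[
 S_i-Z_{N',i}\ \preceq\ B_i\ \preceq\ S_i-Z_{N',i}+2c\I\ \preceq\ b\,(S_i-Z_{N',i}).
\]
Invert these inequalities, apply $\TrD$ and let $N'\uparrow\infty$. This yields
$\I\preceq P_iB_i\preceq b\I$. Hence
$b^{-1}\I\preceq b^{-1}P_iB_i\preceq\Lambda_i\preceq P_iB_i\preceq b\I$.

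The gap also gives $P_i\preceq\eta^{-1}\I$. So the coefficients $P_iS_i=P_iB_i-cP_i$ and
$P_i^{1/2}$ of $\Lambda_i=P_iS_i-P_i^{1/2}Z_{N,i}P_i^{1/2}$ are uniformly bounded. The moments are
multilinear in their coefficients. Therefore $\TrD[f(\Lambda_i)]$ differs from its limiting value
by $o(1)$, uniformly in $i\in[M]$, for every polynomial $f$. By the Weierstrass theorem on
$[b^{-1},b]$, the same holds for $f(t)=1/t$ and $f(t)=\log t$. Thus \eqref{eq:limits} is uniform in
$i$, and Lemma~\ref{lem:main} and Property~\ref{prp:R} complete the proof.
\end{proof}

\end{document}
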